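# Explicit Confidence Formula with Guaranteed Coverage Probability at the Chi-Square Critical Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** The explicit binomial confidence interval of Chen, Zhou and Aravena contains a tuning parameter. We ask whether this parameter can be given its asymptotic value without losing the coverage guarantee. For two categories it cannot, and we find the sharp correction at high confidence levels. For sufficiently many categories it can: the same formula, used with the ordinary chi-square critical value, has guaranteed coverage for every sample size and every probability vector.

## 1. Classic Confidence Regions

Explicit confidence formulas usually take their critical value either from a limit theorem, which gives no guarantee, or from an exponential inequality, which is conservative. Chen, Zhou and Aravena [5] derived a formula of the second kind from Massart's inequality [13], and suggested tuning it empirically. Chen [4] gave a numerical tuning procedure for each fixed sample size. We study how far the formula can be tuned if the guarantee is to hold at all sample sizes.

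Let $(K_1,\dots,K_d)$ be multinomial with $N$ trials and positive cell probabilities $p_1,\dots,p_d$. Put $\lambda_j=Np_j$ and
$$T=\sum_{j=1}^d T_{\lambda_j}(K_j),\qquad T_\lambda(k)=\frac{(k-\lambda)^2}{\frac23\lambda+\frac13k}.$$
This statistic belongs to Lindsay's blended weight chi-square family [10], whose small-sample behaviour was examined through approximations and numerical comparisons in [16].

### 1.1. Explicit Binomial Limits

The confidence limits of [5] are
$$\mathcal L(k),\ \mathcal U(k)=\frac kN+\frac34\,\frac{1-\frac{2k}N\mp\sqrt{1+4\theta k(1-\frac kN)}}{1+\theta N}.$$
For $d=2$, solving a quadratic inequality shows that
$$\mathcal L(K_1)<p_1<\mathcal U(K_1)\iff T<t,\qquad t=\frac9{4\theta}.\tag{1}$$
The rigorous choice in [5], for error probability $\delta$, is $t=2\ln(2/\delta)$. For general $d$, the corresponding confidence region is $\{p:T<t\}$.

### 1.2. Chi-Square Approximation

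As $N\to\infty$, the law of $T$ tends to $\chi^2_{d-1}$. Hence no $t$ below the upper $\delta$-quantile $\chi^2_{d-1,\delta}$ can give a guarantee.

For the classic statistics, this quantile gives a worst-case error probability tending to one as $d\to\infty$. For Pearson's statistic, take $N=1$ and $p_j=1/(t+1)$ for $j<d$. For the likelihood ratio statistic
$$G=\sum_jG_{\lambda_j}(K_j),\qquad G_\lambda(k)=2\bigl(k\ln(k/\lambda)-k+\lambda\bigr),$$
take $N=d$ and uniform $p$. Then $G/d$ converges in probability to about $1.147$.

Guaranteed regions can be computed by enumeration [3, 11], or obtained from tail bounds for $G$ [1, 2, 8, 12]. These bounds do not reach the chi-square quantile. For instance, the bound of [1], and the limit as $N\to\infty$ of the bound of [8], require $t>2(d-1)$.

## 2. Rigorous Formula

**Theorem 1.** *For every $\delta_0<\frac12$ there is a $d_0$ such that*
$$\Pr\{T<\chi^2_{d-1,\delta}\}>1-\delta$$
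*for all $d\ge d_0$, all $0<\delta\le\delta_0$, all $N\ge1$ and all $p$.*

**Remark 1.** The infimum of the coverage probability is therefore exactly $1-\delta$, and no condition on the expected counts is needed. By the Cauchy–Schwarz inequality, merging cells cannot increase $T$. So the binomial limits with $\theta=9/(4\chi^2_{d-1,\delta})$ cover the probabilities of all nonempty proper sets of cells simultaneously. The proof gives no numerical value for $d_0$. Section 3 shows that $d_0>2$.

**Remark 2.** With any other weight $\nu\in[0,1)$ in place of $\frac13$, the conclusion fails for every $d$ at some arbitrarily small $\delta$. To see this, merge the cells into two groups of probabilities $\frac14,\frac34$, with observed frequency $\frac14+x$ in the first. The statistic minus $G$ is then $\frac{128}9N(\frac13-\nu)x^3+O(Nx^4)$. For a suitable rational $x$, the statistic exceeds $(1+c)G$ with $c>0$. This outcome has probability at least $e^{-G/2}/(N+1)$, which exceeds $\Pr\{\chi^2_{d-1}\ge(1+c)G\}$ for large $N$.

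The proof of Theorem 1 rests on six lemmas. In the first five, $K$ is Poisson with mean $\lambda$ and probabilities $\pi_\lambda(k)$. We write $S=K-\lambda$, $u=S/\lambda$ and $T_\lambda=T_\lambda(K)$, and use the same letters for the corresponding functions of $k$. For $0\le\beta<\frac12$ put
$$\gamma=1-2\beta,\qquad \epsilon=\min\Bigl(1,\frac1{\lambda\gamma^2}\Bigr),\qquad m=\sqrt\gamma\,\mathbb Ee^{\beta T_\lambda}.$$
The positive constants $c,C$ may change from line to line. From the definition of $T_\lambda$,
$$|S|\le\sqrt{\lambda T_\lambda}+T_\lambda/3,\qquad T_\lambda\le3\min(|S|,S^2/\lambda).\tag{2}$$

**Lemma 1.** *We have $G_\lambda-T_\lambda=\lambda\psi(u)$, where $\psi(u)=u^4/18+O(|u|^5)$ and $\psi(u)\ge c\min(u^4,|u|)$. Moreover,*
$$\pi_\lambda(k)e^{T_\lambda/2}\le\frac{Ce^{-\lambda\psi(u)/4}}{\sqrt{1+\lambda}}\le\frac{Ce^{-c|S|(1+\lambda)^{-3/4}}}{\sqrt{1+\lambda}}.$$

**Proof.** The claims about $\psi$ follow from $\psi(0)=\psi'(0)=0$ and
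$$\psi''(u)=\frac{2u^2(9+u)}{(1+u)(3+u)^3}.$$
Stirling's formula gives $\pi_\lambda(k)\le C(1+k)^{-1/2}e^{-G_\lambda/2}$. This yields the first bound when $k\ge\lambda/2$. When $k<\lambda/2$, use also $\lambda\psi\ge c\lambda$. The second bound follows from $\lambda u^4\ge|S|\lambda^{-3/4}-1$. $\square$

The next lemma says that each cell has smaller exponential moments than $\chi^2_1$. The exponential in its proof, with weights $\frac13$ and $\frac23$, is of the type used by Delyon [7].

**Lemma 2.** *For all $\lambda>0$ and $0\le\beta<\frac12$, we have $m\le1-c(\beta^2\epsilon+\beta\epsilon^2)$.*

**Proof.** Let $V=(2\lambda+K)/3$. For $0<\rho<1$, termwise integration gives
$$F_\rho:=\sum_{l\ge0}\frac{(\rho T_\lambda)^l}{(2l-1)!!}=\frac1{2\rho}\int_{\mathbb R}|a|\,Ve^{aS-a^2V/(2\rho)}\,da.$$
We also have $\mathbb E\,Ve^{aS-yV}=\frac{2+e^b}3\lambda e^{-\lambda z}$, where
$$b=a-y/3,\qquad z=y-(e^b-1-b).$$
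For fixed $z\ge0$, these two equations define a curve $y=y_z(a)$, $a\in\mathbb R$, on which $a-z/3=(2b+e^b-1)/3$. Along this curve,
$$y_z'=\frac{3(e^b-1)}{2+e^b},\qquad g:=1-y_z''=\frac{(e^b-1)^2(e^b+8)}{(2+e^b)^3}\asymp\min\bigl(1,(a-z/3)^2\bigr).$$

Put $f(a)=a^2/(2\rho)-y_z(a)$ and $q=(1-\rho)/\rho$, so that $f''=q+g$. If $z=0$, the only zero of $f$ is $0$. If $z>0$, then $f(0)\le-z$, and $f$ has exactly two zeros $a_-<0<a_+$. Thus, along the parabola $y=a^2/(2\rho)$, the variable $z$ maps each open half-line bijectively onto $(0,\infty)$, with $dz/da=\frac{2+e^b}3f'(a)$. Changing variables,
$$\mathbb EF_\rho=\frac1{2\rho}\int_0^\infty\Bigl(\frac{|a_-|}{|f'(a_-)|}+\frac{a_+}{f'(a_+)}\Bigr)\lambda e^{-\lambda z}\,dz.$$

Let $\ell=a_+-a_-$ and $\bar g=\min(1,\ell^2+z^2)$. Then $g\le C\bar g$ on $[a_-,a_+]$, and $g\ge c\bar g$ on at least half of this interval. Hence
$$|f'(a_\pm)|=\frac1\ell\int_{a_-}^{a_+}|a-a_\mp|f''(a)\,da\ge\frac\ell2(q+c\bar g),\qquad z\le-f(0)\le\frac{\ell^2}8(q+C\bar g).$$
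The first inequality gives
$$\mathbb EF_\rho\le\frac1{1-\rho}\int_0^\infty\frac{\lambda e^{-\lambda z}\,dz}{1+c\bar g/q}.\tag{3}$$
The second, applied when $\bar g\le q$, gives $\bar g/q\ge c\min(1,\,1/q,\,z/q^2+z^2/q)$.

Now let $\beta>0$, and take $\rho=2\beta\Xi$ with $\Xi$ an independent Beta$(\frac12,\frac12)$ variable. Averaging over $\Xi$ turns $F_\rho$ into $e^{\beta T_\lambda}$ and $1/(1-\rho)$ into $\gamma^{-1/2}$. The event $\Xi\ge1-\gamma/2$ has probability at least $c\sqrt\gamma$, and on it $\rho\ge\beta$ and $1-\rho\le2\gamma$. On this event, for $z\ge1/\lambda$,
$$\frac{\bar g}q\ge c\min\Bigl(\beta,\ \frac{\beta^2}{\lambda\gamma^2}+\frac\beta{\lambda^2}\Bigr)\ge c(\beta^2\epsilon+\beta\epsilon^2).$$
For the last step, treat $\beta\le\frac14$ and $\beta>\frac14$ separately. Averaging (3) proves the lemma. $\square$

**Lemma 3.** *We have $\mathbb ET_\lambda\le1$. As $\lambda\to\infty$, $3-\mathbb ET_\lambda^2\sim2/(3\lambda)$ and $\mathbb E[ST_\lambda]=O(1/\lambda)$.*

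**Proof.** The first claim follows from Lemma 2 as $\beta\downarrow0$. For $u\ge-1$,
$$T_\lambda=\lambda\Bigl(u^2-\frac{u^3}3+\frac{u^4}9-\frac{u^5}{27}+O(u^6)\Bigr),\qquad T_\lambda^2=\lambda^2\Bigl(u^4-\frac{2u^5}3+\frac{u^6}3+O(|u|^7)\Bigr).$$
The moments of $S$ of orders $2$ to $6$ are $\lambda$, $\lambda$, $3\lambda^2+\lambda$, $10\lambda^2+\lambda$ and $15\lambda^3+O(\lambda^2)$. This gives the second claim, and also $\mathbb ET_\lambda=1+O(\lambda^{-2})$. Finally, $ST_\lambda=3S^2-3\lambda T_\lambda$. $\square$

For $\zeta=\beta+is$ and $|v|\le\pi$, put $\sigma=2s/\gamma$, $\omega=v\sqrt{\lambda/\gamma}$ and
$$\phi=\sqrt\gamma\,\mathbb Ee^{\zeta T_\lambda+ivS},\qquad\phi^0=\frac{e^{-\omega^2/(2(1-i\sigma))}}{\sqrt{1-i\sigma}},\qquad\phi^1=\phi^0\Bigl(1+\frac{\lambda(iv)^3}{6(1-2\zeta)^2}\Bigr).$$
Let $L=\min(\sqrt{\lambda/\gamma},\lambda^{3/4})$. Note that $|\phi|\le m\le1$.

**Lemma 4.**

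*(a) If $\lambda\ge1$, then $|\phi|\le C_JL\sqrt{\gamma/\lambda}\,\bigl(1+L|v|/(1+|\sigma|)\bigr)^{-J}$ for every $J\ge0$. If $\lambda<1$, then $|\phi|\le C\sqrt\gamma$.*

*(b) If $|s|\le1$, then $|\phi|\le C(1+|\sigma|)^{-1/2}$.*

*(c) If $\lambda\gamma^2\ge1$ and $|\sigma|\le\lambda$, then $|\phi|\le C(1+|\sigma|)^{-1/14}$.*

*(d) If $\lambda\gamma^2\ge1$, then $\phi-\phi^1$ and its derivatives in $(\sigma,\omega)$ up to order three are bounded by $C\epsilon(1+|\sigma|)^4(1+|\omega|)^{-2}$.*

**Proof.** For $\lambda<1$, Lemma 1 gives $m\le C\sqrt\gamma$, which proves (a) and (b). Let $\lambda\ge1$. Insert a fixed smooth cutoff $\chi(u)$, equal to $1$ for $|u|\le\frac14$ and to $0$ for $|u|\ge\frac12$. By Lemma 1, this changes $\phi$ and the derivatives in (d) by $O(\sqrt\gamma e^{-c\lambda})$, which is admissible in all four bounds.

With $X=S/L$ and $R=\gamma T_\lambda/2$, what remains is
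$$\sqrt{\gamma/\lambda}\sum_kW(X)e^{i\sigma R+ivS},\qquad W=\frac{\chi(u)}{\sqrt{2\pi(1+u)}}\,e^{-R-\lambda\psi(u)/2-\vartheta(k)}.$$
Here $\vartheta$ is the Stirling remainder, and $\vartheta^{(l)}(k)=O(k^{-1-l})$. We have
$$R=\frac{\gamma L^2}\lambda\,\frac{X^2}{2(1+u/3)},\qquad\lambda\psi(u)=\frac{L^4}{\lambda^3}\,X^4\,\frac{\psi(u)}{u^4}.$$
The two leading coefficients are at most $1$, and one of them equals $1$. Therefore
$$|\partial_X^l(We^{i\sigma R})|\le C_l(1+|\sigma|)^le^{-cX^2}.$$
Repeated summation by parts gives (a).

For (b) and (c) we may assume $|\sigma|\ge1$. Van der Corput's estimates [18, Theorems 5.9 and 5.11] state that, over an interval of length at most $L$, a sum $\sum e^{if(k)}$ is

- $O(L\Lambda^{1/2}+\Lambda^{-1/2})$ if $|f''|\asymp\Lambda$;
- $O(L\Lambda^{1/6}+L^{1/2}\Lambda^{-1/6})$ if $|f'''|\asymp\Lambda$.

Our phase $f=sT_\lambda+vS$ has $|f''|\asymp|s|/\lambda$ and $|f'''|\asymp|s|/\lambda^2$. By partial summation on unit intervals of $X$, the same estimates hold for the whole sum weighted by $W$. When $|s|\le1$, the first gives $C\sqrt{\gamma/|s|}$, proving (b). In (c) we have $|\sigma|\le\lambda\le L^2=\lambda/\gamma$, and the two estimates give
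$$C\bigl(|\sigma|^{1/2}/L+|\sigma|^{-1/2}\bigr)\quad\text{and}\quad C\bigl(|\sigma|^{-1/6}+(L/|\sigma|)^{1/6}\bigr).$$
Use the first if $L\ge|\sigma|^{4/7}$ and the second otherwise.

For (d), put $h=L/\lambda$ and $z=1-i\sigma$. Then $u=hX$, $L^4/\lambda^3=\epsilon$, and $h^2$, $1/\lambda$, $L^{-2}$ are all at most $\epsilon$. The function $e^{-\lambda\psi/2-\vartheta}-1$ and its derivatives in $X$ are bounded by $\epsilon$ times a polynomial in $|X|$. Expanding the other factors in $h$ gives
$$We^{i\sigma R}=\frac{e^{-zX^2/2}}{\sqrt{2\pi}}\Bigl(1+h\Bigl(\frac{zX^3}6-\frac X2\Bigr)\Bigr)+r(X),\qquad|r^{(l)}|\le C\epsilon|z|^{l+2}e^{-cX^2}\quad(l\le2).$$
At frequency $\omega$, the Fourier transform of the main term is $\phi^1$, and that of $r$ obeys the bound in (d). Apply Poisson summation. Since $|\omega|\le\pi L$, the frequencies $\omega+2\pi lL$ with $l\ne0$ contribute $O(|z|^4L^{-4})$, which also obeys the bound. Differentiation in $\sigma$ or $\omega$ inserts a factor $iR$ or $iX$ and commutes with the expansion in $h$, so the same argument covers the derivatives. $\square$

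**Lemma 5.** *There is an $\eta\in(0,1)$ such that, if $\epsilon\le\eta$ and $|\sigma|\le\lambda$, both $|\phi|/m$ and $|\phi^0|$ are at most*
$$Q=(1+\sigma^2)^{-1/112}\Bigl(1+\frac{\omega^2}{40(1+\sigma^2)}\Bigr)^{-10}.$$

**Proof.** Directly, $|\phi^0|\le|\phi^0|^{1/2}\le Q$. For small $\eta$, Lemma 4(d) gives $m\ge\frac12$. The geometric mean of Lemma 4(a), with $J=80$, and Lemma 4(c) gives $|\phi|/m\le CQ^2$. This suffices outside a fixed disc in the $(\sigma,\omega)$ plane.

On the disc, $|\phi/m|^2-|\phi^0|^2$ vanishes at the origin together with its gradient, and has second derivatives $O(\sqrt\eta)$ by Lemma 4(d). Also $|\phi^0|-|\phi^0|^2\ge c(\sigma^2+\omega^2)$ there. Hence $|\phi/m|^2\le|\phi^0|\le Q^2$ if $\eta$ is small. $\square$

We fix $\eta$ so small that, in addition, $\mathbb ET_\lambda^2\le3$ for $\lambda\ge1/\eta$. The last lemma is a standard smoothing device; compare [19].

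**Lemma 6.** *Let $\beta,s_0>0$ and $E(x)=e^{-\beta x}1_{\{x\ge0\}}$. There is a continuous integrable $E^+\ge E$ whose transform $\widehat{E^+}(s)=\int E^+(x)e^{-isx}dx$ vanishes for $|s|>s_0$ and satisfies $|\widehat{E^+}(s)-1/\zeta|\le C/s_0$.*

**Proof.** Rescale a fixed Schwartz probability density with compactly supported transform to get a density $J$ whose transform is supported in $[-s_0,s_0]$. Put $g(x)=\int(1+s_0|x-x'|)^{-2}|dE|(x')$. Then $|E-E*J|\le Cg$, $g\le Cg*J$ and $\int g=4/s_0$. For large $C$, the function $E^+=(E+Cg)*J$ majorizes $E$, and $\|E^+-E\|_1=O(1/s_0)$. $\square$

We can now prove Theorem 1. We represent the multinomial law by conditioned Poisson variables, as in [9], and replace the cells one at a time, as in Lindeberg's method.

Suppose that there is a sequence of counterexamples with $d\to\infty$. We pass to subsequences freely, and constants may depend on the subsequence. Put
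$$n=d-1,\qquad t=\chi^2_{n,\delta},\qquad\gamma=\frac nt,\qquad y=\frac{t-n}{\sqrt{2n}}=\frac{\beta\sqrt{2n}}\gamma.$$
Since $\delta\le\delta_0<\frac12$, the central limit theorem gives $y\ge c$, and hence $\beta\ge c/\sqrt d$. A subscript $j$ refers to $\lambda=\lambda_j$. Substitute $s=\gamma\tau/\sqrt{2n}$ and $v=w\sqrt{\gamma/N}$, so that
$$\sigma=\tau\sqrt{2/n},\qquad st=n\sigma/2,\qquad\omega_j=w\sqrt{p_j},\qquad\kappa:=\zeta/\beta=1+i\tau/y.$$

The multinomial probabilities are $\prod_j\pi_{\lambda_j}(k_j)/\pi_N(N)$ on the set $\sum k_j=N$. Use $1_{\{T\ge t\}}\le e^{\beta(T-t)}E^+(T-t)$ and Fourier inversion. With $P_0=e^{-\beta t}\gamma^{-n/2}/(y\sqrt{2\pi})$, this gives
$$\Pr\{T\ge t\}\le P_0\bigl(1+O(1/N)\bigr)I,\qquad I=\frac1{2\pi}\iint_{\mathcal D}\beta\widehat{E^+}(s)e^{-ist}\prod_j\phi_j\,d\tau\,dw,\tag{4}$$
where $\mathcal D=\{|s|\le s_0,\ |v|\le\pi\}$. Inverting the chi-square transform gives
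$$\delta=P_0I_0,\qquad I_0=\frac1{2\pi}\iint_{\mathbb R^2}\kappa^{-1}e^{-ist}\prod_j\phi_j^0\,d\tau\,dw.$$
By dominated convergence, $I_0=(2\pi)^{-1/2}\int e^{-\tau^2/2}(1+\tau^2/y^2)^{-1}d\tau+o(1)$, so $I_0\asymp1$.

Let $\lambda_*$ be a median of the $\lambda_j$, with corresponding value $\epsilon_*$.

*Step 1: the case $\epsilon_*>\eta$.* By Lemma 2, at least $d/2$ cells have $m_j\le e^{-c\beta}$. Take $s_0=1$. The largest cell has $\lambda_j\ge N/d$, so Lemma 4(a) gives $\int|\phi_j|\,dw\le C\sqrt d\,(1+|\sigma|)$. Apply Lemma 4(b) to five other cells, and $|\phi_j|\le m_j$ to the rest. Then $I\le Cd\,e^{-c\beta d}\to0$, a contradiction.

*Step 2: bounds when $\epsilon_*\le\eta$.* Take $s_0=\gamma\lambda_*/2$, so that $|\sigma|\le\lambda_*$ on $\mathcal D$. Put
$$\Delta=\sum_j(1-m_j)>0,\qquad\mathcal E=\sum_j\epsilon_j,\qquad M=N\gamma^2,\qquad U=1+|\tau|+|w|.$$
Lemma 2 and $N\ge d\lambda_*/2$ give
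$$\beta^2\mathcal E+\beta\sum_j\epsilon_j^2\le C\Delta,\qquad\epsilon_*\le\frac{2\mathcal E}d\le C\Delta,\qquad\epsilon_jp_j\le\frac1M\le\frac{2\epsilon_*}d.\tag{5}$$
In particular,
$$\frac1N\le\frac1M=O(\Delta/d),\qquad|\beta\widehat{E^+}-\kappa^{-1}|\le C\beta\epsilon_*\le\frac{C\Delta}{\beta d}=o(\Delta).$$

Call a cell *regular* if $\epsilon_j\le\eta$. Call it *light* if $p_j\le d^{-1/4}$, and *heavy* otherwise. An irregular cell has $\lambda_j<\lambda_*$, and hence $p_j\le2/d$.

The cells with $\lambda_j\ge\lambda_*$ number at least $d/2$ and carry mass at least $\frac12$. Lemma 5 applies to them on $\mathcal D$. Since $\prod(1+x_j)\ge1+\sum x_j$ for $x_j\ge0$,
$$\prod_{\lambda_j\ge\lambda_*}Q_j\le(1+\sigma^2)^{10-d/224}(1+cw^2)^{-10}\le CU^{-20}.\tag{6}$$
The bound $CU^{-20}$ survives the omission of one light cell. After omission of one heavy cell, the bound $C(1+|\tau|)^{-20}$ remains.

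It follows that $I\le C\prod m_j$. For a sequence of counterexamples we must therefore have $\prod m_j\ge c$, and so $\Delta\le C$. Then (5) yields
$$(\mathcal E/d)^2\le\frac1d\sum_j\epsilon_j^2\le\frac C{\beta d}\to0,\qquad M^{-1/2}=o(d^{-1/2})=o(\beta).\tag{7}$$

*Step 3: replacement.* Let $\Omega=\mathcal D\cap\{U\le M^{1/6}\}$. By (6), restricting $I$ and $I_0$ to $\Omega$ costs $O(1/M+1/(\lambda_*\sqrt d))=o(\Delta)$.

On $\Omega$ we have $\phi_j^1=\phi_j^0(1+p_j\xi)$, where $\xi$ is independent of $j$, odd in $w$, and satisfies $|\xi|\le U^3/\sqrt M\le1$. Since $\prod(1+p_j\xi)=1+\xi+O(|\xi|^2)$, replacing every $\phi_j^0$ by $\phi_j^1$ costs $O(1/M)$. Therefore
$$I-I_0=\sum_j\frac1{2\pi}\iint_\Omega\kappa^{-1}(\phi_j-\phi_j^1)H_j\,d\tau\,dw+o(\Delta),\qquad H_j=e^{-ist}\prod_{l<j}\phi_l\prod_{l>j}\phi_l^1.\tag{8}$$
Heavy cells are regular, and $\sum_{\rm heavy}\epsilon_j/\sqrt{p_j}\le d^{5/8}/M=o(\Delta)$. By Lemma 4(d), they contribute $o(\Delta)$ both to (8) and to $\Delta$. For light cells, $|H_j|\le CU^{-20}$ on $\Omega$.

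*Step 4: the effect of a light cell.* We claim that there are $A_j,B_j\ge0$ such that, uniformly on $\Omega$,
$$\sum_{\rm light}|\phi_j-\phi_j^1+A_j\kappa+B_j\kappa^2|\le o(\Delta)\,U^7.\tag{9}$$

Suppose first that $\beta\ge c$. Then $\mathcal E\le C\Delta$ and $|\kappa-1|\le CU/\sqrt d$. Take $A_j=1-m_j$ and $B_j=0$. For regular light cells, Lemma 4(d) gives
$$|\phi_j-\phi_j^1+A_j|\le C\epsilon_jd^{-1/8}U^5.$$
For an irregular cell put $R=\gamma T_{\lambda_j}/2$. By (2), $|vS|\le CU(1+R)/\sqrt d$. Lemma 2, with $\gamma/2$ in place of $\gamma$, gives $\sqrt\gamma\,\mathbb Ee^{\beta T_{\lambda_j}+R/2}\le\sqrt2$. Hence $|\phi_j-m_j|\le CU/\sqrt d$. Also $|\phi_j^1-1|\le CU^2/\sqrt d$, while $A_j\ge c$. This proves (9).

Suppose next that $\beta\to0$. The function $\gamma^{-1/2}(\phi_j-\phi_j^1)$ is analytic in $(\zeta,v)$. Its quadratic Taylor polynomial at $(0,0)$ is
$$-(1-\mathbb ET_{\lambda_j})\zeta-\tfrac12(3-\mathbb ET_{\lambda_j}^2)\zeta^2+i\,\mathbb E[ST_{\lambda_j}]\,\zeta v.$$
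Take $A_j=\sqrt\gamma\,\beta(1-\mathbb ET_{\lambda_j})$. Take $B_j=\frac12\sqrt\gamma\,\beta^2(3-\mathbb ET_{\lambda_j}^2)$ for regular cells and $B_j=0$ for the others. Recall that $|\zeta|\le C\beta U$.

For regular cells, apply Lemma 4(d) at all real parts between $0$ and $\beta$ to bound the Taylor remainder, and apply Lemma 3 to the mixed term. The error is at most
$$C\epsilon_j\bigl(\beta^3+p_j^{3/2}+\beta M^{-1/2}\bigr)U^7.$$
These errors sum to $o(\Delta)U^7$, by (5), (7) and $\sum\epsilon_jp_j^{3/2}\le\sqrt d/M$. For irregular cells $\lambda_j$ is bounded, and so are the second derivatives. The error is then $O(|\zeta|^2+v^2)=O(\beta^2U^2)$, whereas $1-m_j\ge c\beta$. Again (9) follows.

*Step 5: the sign.* Set $A_j=B_j=0$ for heavy cells. At the origin, (9) gives $\sum_j|1-m_j-A_j-B_j|=o(\Delta)$. Put $\alpha_j=-\sum_{l<j}\ln m_l$, so that $0\le\alpha_j\le C$.

Fix $(\tau,w)$. Then $\phi_l^1\to1$ uniformly over light cells, and $|\phi^1_l|$ is bounded below for all cells. By Steps 3 and 4, uniformly over light $j$,
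$$H_j=e^{-(\tau^2+w^2)/2}\prod_{l<j}(1-A_l\kappa-B_l\kappa^2)+o(1)=e^{-(\tau^2+w^2)/2-\alpha_j\kappa}+o(1).$$
If $y\to\infty$, the second equality holds because $\kappa\to1$. If $y$ is bounded, then $\beta=O(d^{-1/2})$, and it holds because $\max A_l\le\beta\to0$ and $\sum B_l\le C\mathcal E/d\to0$.

Substitute this and (9) into (8). Dominated convergence gives
$$I-I_0=-\sum_j\Bigl(A_j+B_j\Bigl(1+\frac{\alpha_j}{y^2}\Bigr)\Bigr)e^{-\alpha_j-\alpha_j^2/(2y^2)}+o(\Delta)\le-c\Delta.$$
Since $1/N=o(\Delta)$, (4) now gives $\Pr\{T\ge t\}<\delta$. This contradiction proves Theorem 1. $\square$

## 3. Binomial Case and Empirical Formulas

Let $d=2$, and write $K=K_1$, $p=p_1$, $q=1-p$. The empirical values $\theta=\frac12,\frac13,\frac15$ of [5], proposed for $\delta=0.05,\,0.01,\,0.001$, do not give guaranteed coverage. At $N=2/\theta$ one has $\mathcal U(0)=\mathcal L(N)=\frac12$, so the error probabilities at $p=\frac12$ are at least $\frac18,\frac1{32},\frac1{512}$.

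Let $\theta_1(\delta)$ be the supremum of the $\theta$ giving coverage at least $1-\delta$ for all $N$ and $p$. Let $\theta_2(\delta)$ be the supremum of those for which $[\mathcal L(k),\mathcal U(k)]$ contains the Clopper–Pearson interval [6] for all $N$ and $k$. Write $\bar\Phi$ for the standard normal tail, and define $Z$ by $\bar\Phi(Z)=\delta/2$.

**Theorem 2.** *As $\delta\to0$,*
$$\frac9{4\theta_1(\delta)}=Z^2+\frac{18+o(1)}{Z^2},\qquad\frac9{4\theta_2(\delta)}=Z^2+\frac{56/3+o(1)}{Z^2}.$$

**Remark 3.** The rigorous value of [5] is $2\ln(2/\delta)=Z^2+\ln(2\pi Z^2)+o(1)$. Its excess over $Z^2$ is unbounded, whereas the necessary excess tends to zero. The normal bounds of Zubkov and Serov [20] instead shift the count by one; see [17] for related explicit limits. Pinelis [15] obtained an asymptotically Gaussian worst-case tail bound for Rademacher sums. The linear term in the next lemma is the classical continuity and skewness correction [14].

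**Lemma 7.** *Let $t=x^2\to\infty$, $D=\sqrt{Npq}$, $r=x^3/D$ and $P_\pm=\Pr\{T\ge t,\ \pm(K-Np)>0\}$. There is a $c_1>0$ such that $P_\pm\le\bar\Phi(x)/2$ when $D\le c_1t$. Uniformly for $D>c_1t$,*
$$t\ln\frac{P_\pm}{\bar\Phi(x)}=\Bigl(\frac12-\xi_\pm\mp\frac{q-p}6\Bigr)r-\frac{1-3pq}{36}r^2+o(1+r^2),\tag{10}$$
*where $\xi_\pm\in[0,1)$ is the distance from the corresponding root $k$ of $T=t$ outward to the first integer.*

**Proof.** Put $S=k-Np$, $\lambda=N\min(p,q)$ and $\rho=x(1+\lambda)^{-1/4}$. By (2), $T\ge t$ implies $|S|\ge cx\sqrt{1+\lambda}$. For such $k$, Lemma 1 gives
$$\Pr\{K=k\}\le C(1+\lambda)^{-1/2}e^{-T/2-c\rho}.$$
Again by (2), a root of $T=t$ has $|S|\le x\sqrt\lambda+t$. By convexity, $T$ grows by at least $t/(x\sqrt\lambda+t)$ per step beyond the root. Summing a geometric series gives $P_\pm\le C(1+\rho)e^{-c\rho}\bar\Phi(x)$. As $\lambda\le2D^2$, the first claim holds for small $c_1$.

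Let $D>c_1t$ and $Y=\operatorname{sgn}(S)\sqrt T$. Since $T\le G$, the Chernoff bound gives $\Pr\{|Y|\ge2x\}\le2e^{-2t}$, which is negligible. For $|Y|\le3x$,
$$Y=\frac SD\Bigl(1+\frac{(q-p)S}{3D^2}-\frac{S^2}{9ND^2}\Bigr)^{-1/2},\qquad G-T=\frac{(1-3pq)Y^4}{18D^2}\bigl(1+O(x/D)\bigr).$$
The second relation follows from Lemma 1 and $p^3+q^3=1-3pq$.

Let $f(k)=(2\pi k(N-k)/N)^{-1/2}e^{-G/2}$. Then $(\ln f)'=O(x/D)$ and $(\ln f)''=O(D^{-2})$. By Stirling's formula, $\Pr\{K=k\}$ equals $\int_{k-1/2}^{k+1/2}f$ up to relative error $O(t/D^2)$. Changing variables,
$$f(k)\,dk=\frac{e^{-Y^2/2}}{\sqrt{2\pi}}\exp\Bigl(-\frac{(q-p)Y}{6D}-\frac{(1-3pq)Y^4}{36D^2}+o\Bigl(\frac{t^2}{D^2}\Bigr)\Bigr)dY.$$
The integral for $P_\pm$ starts at $|Y|=x+(\xi_\pm-\frac12+o(1))/D$. The normal tail at that point is $\bar\Phi(x)\exp\bigl((\frac12-\xi_\pm+o(1))x/D\bigr)$. The mean normal overshoot is $O(1/x)$, so we may put $Y=\pm x$ in the correction factor, with relative error $O(1/(xD)+t/D^2)$. Since $x/D=r/t$ and $t^2/D^2=r^2/t$, this proves (10). $\square$

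We now prove Theorem 2. Since $1-3pq\ge\frac14$, the right side of (10) is negative for large $r$. It is therefore enough to consider bounded $r$.

For one tail,
$$\max_r\Bigl(\frac{2-p}3r-\frac{1-3pq}{36}r^2\Bigr)=\frac{(2-p)^2}{1-3pq}=\frac{28}3-\frac{(9p-4)^2}{3(1-3pq)}.$$
The value $\frac{28}3$ is attained at $p=\frac49$, $r=36$. Choose $N$ accordingly, and move $p$ by $o(1)$ to make $\xi_-=0$. By symmetry,
$$\sup_{N,p}P_\pm=\bar\Phi(x)\Bigl(1+\frac{28/3+o(1)}t\Bigr).\tag{11}$$

For both tails, the average of the two right sides of (10) is at most
$$\frac r2-\frac{r^2}{144}+o(1)\le9+o(1).$$
To attain this value, take $p=\frac12$ and even $N\sim t^3/324$. The roots satisfy $S^2=tN/(4+4t/(9N))$, so $|S|$ grows by $(9+o(1))/t$ when $N$ grows by $2$. Within $O(t)$ such steps we reach $\xi_+=\xi_-=o(1)$, while $r\to36$. Hence
$$\sup_{N,p}(P_++P_-)=2\bar\Phi(x)\Bigl(1+\frac{9+o(1)}t\Bigr).\tag{12}$$

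By (1), coverage is guaranteed exactly when (12) is at most $\delta$. By the definition of the Clopper–Pearson limits, containment holds exactly when (11) is at most $\delta/2$. Both suprema are nonincreasing in $t$. For fixed $a$ and $t=Z^2+a/Z^2$,
$$\bar\Phi(\sqrt t)=\frac\delta2\Bigl(1-\frac{a/2+o(1)}{Z^2}\Bigr).$$
The thresholds are therefore $a=18$ and $a=\frac{56}3$, which proves Theorem 2. $\square$
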